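# When Is the Optimal Rotational Invariant Estimator Optimal? A Sharp Threshold for Dependent Non-Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Gaussian data, nonlinear shrinkage of the sample eigenvalues is asymptotically the best rotational invariant estimator of a large covariance matrix. Its risk is the same for many other distributions. For those, however, the sample covariance matrix is not sufficient, and an invariant estimator that reads the whole data matrix might do better. We determine when it does. The data are $n\approx\alpha p$ samples of an unknown, generically oriented linear image of a uniformly log-concave law on $\mathbb R^p$. No independence or symmetry of the coordinates is assumed. We prove that there is a critical ratio $\alpha_c$ such that nonlinear shrinkage is optimal among all invariant estimators for $\alpha<\alpha_c$ and strictly suboptimal for $\alpha>\alpha_c$. The ratio $\alpha_c$ is always positive, and it is finite exactly when the law is at relative entropy of order $p$ from the Gaussian. For laws with an irreducible symmetry group, we characterize $\alpha_c$ by a scalar variational formula.

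## 1. Introduction

**1.1. Statistical problem.** Let $Y$ be a $p\times n$ matrix of independent centered samples with covariance $\Sigma$, where $n$ is proportional to $p$, and let $S=YY^*/n$. If no direction of $\mathbb R^p$ is privileged, an estimator of $\Sigma$ should rotate with the data:
$$\Xi(OY)=O\,\Xi(Y)\,O^*,\qquad O\in \mathrm O(p). \tag{1.1}$$
The theory of eigenvalue cleaning also requires $\Xi$ to be a function of $S$. Together, the two requirements force $\Xi$ to keep the sample eigenvectors. The second costs nothing for Gaussian data, because $S$ is then sufficient. This paper asks what it costs for other data.

**1.2. Rotational invariant estimators.** An invariant function of $S$ is called a rotational invariant estimator (RIE). Ledoit and Péché [14] found the asymptotically optimal one for the Hilbert–Schmidt loss; see also [5, 15]. Bun [4] proved that an observable version of their formula remains accurate at the outliers. He restricts the class of estimators to functions of $S$ and remarks that his theorem extends to non-Gaussian entries [4, Section 1.2 and Remark 2.10]. Our question comes from putting these two points together.

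Later work established the formula for individual bulk eigenvalues with independent entries [8, 16], and the anisotropic local law without independence [17]. These results concern universality of the *behavior* of functions of $S$. They give no lower bound for other functions of $Y$.

The closest work on *optimality* concerns a different problem, the denoising of $XX^*$ from additive Gaussian noise when $X$ has independent entries. Semerjian [26] conjectured forms of universality there. Barbier, Camilli, Ko and Okajima [2] predicted a phase transition and proved that the RIE is suboptimal at high signal-to-noise ratio for discrete entries. Additive non-Gaussian noise is studied in [11]. For independent components, Auddy and Yuan [1] found the minimax rate for the mixing matrix up to constants, which does not decide optimality at a given ratio $n/p$.

**1.3. Outline of the result.** We let the non-Gaussian structure be arbitrary, subject to two-sided convexity bounds, and we let the competing estimators know this structure up to a rotation. Theorem 2.4 shows that they gain nothing over the optimal RIE up to a positive critical ratio, and gain at every ratio beyond it. The critical ratio is the point at which the relative entropy between the data and Gaussian data becomes of order $p^2$.

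The proof has two main steps. First, a new sample behaves, given the earlier ones, like a known linear image of its source plus Gaussian noise. Second, such a sample is locally equivalent to a Gaussian sample accompanied by a noisy view of its source. The strength of this view is a matrix, which we show to be deterministic. Its Jacobian has squared Hilbert–Schmidt norm $O(p)$ in a space of dimension of order $p^2$, and this fact takes the place of independence.

Several tools come from earlier work: pinning by weak side information [19], the cavity approach through a conditional central limit theorem [25], Gaussian moment matching [21], the single-crossing property [10], and the Hamilton–Jacobi view of interpolation [20]. The variational bound in Section 4.3 is inspired by nearest-neighbor decoding [13].

Section 2 states the theorem, Section 3 gives applications, and Section 4 contains the proof. Auxiliary arguments are in the appendices.

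**Conventions.** Limits are taken as $p\to\infty$. We write $\|B\|$ and $\|B\|_2$ for the operator and Hilbert–Schmidt norms, $\langle B\rangle=p^{-1}\operatorname{Tr}B$, and $|B|^2=\langle B^*B\rangle$. Scalars stand for multiples of the identity. The symbols $h$, $I$ and $\mathrm{KL}$ denote differential entropy, mutual information and relative entropy. The letters $\mathbf g$ and $G$, with any decoration, denote independent standard Gaussian vectors and matrices, and $\gamma$ is the law of $\mathbf g$. Constants $C,c>0$ do not depend on $p$.

## 2. Model and result

**2.1. Model.** Fix $\kappa,L>1$.

**Assumption 2.1.**

(i) The numbers $\sigma_1,\dots,\sigma_p$ lie in $[\kappa^{-1},\kappa]$, and their empirical measure converges to a measure $\pi$.

(ii) The law $\mu=\mu_p$ on $\mathbb R^p$ is centered, has identity covariance, and has a density $e^{-V}$ with $L^{-1}\preceq\nabla^2V\preceq L$.

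Let $O_1,O_2$ be independent Haar orthogonal matrices. Let $X$, independent of them, have $n=\lfloor\alpha p\rfloor$ independent columns of law $\mu$. Set
$$A=O_1\operatorname{diag}(\sqrt{\sigma_i})\,O_2,\qquad \Sigma=AA^*,\qquad Y=AX,\qquad Y^\gamma=AG. \tag{2.1}$$
The factor $O_2$ expresses that the orientation of $\mu$ is unknown and unrelated to the eigenvectors of $\Sigma$. We measure non-Gaussianity by
$$\delta_p=p^{-1}\mathrm{KL}(\mu\,\|\,\gamma),\qquad K_p(\alpha)=p^{-2}\,\mathrm{KL}(Y\,\|\,Y^\gamma).$$
By data processing, $K_p$ is nondecreasing and $K_p(\alpha)\le\alpha\delta_p$. The Gaussian logarithmic Sobolev inequality gives $\delta_p\le(L-1)/2$.

**2.2. Rotational invariant estimators.**

**Definition 2.2.** The *optimal invariant risk* is $R_p(\alpha)=\mathbb E\,|\Sigma-\mathbb E[\Sigma\mid Y]|^2$.

The posterior mean satisfies (1.1), and the risk of an estimator satisfying (1.1) does not depend on $O_1$. Thus $R_p$ is the least risk, at fixed $\Sigma$, of all such estimators, including those that know $\mu$ and the $\sigma_i$.

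Let $F$ be the limiting spectral law of $S$, and let $m$ be the limiting Stieltjes transform of $Y^*Y/n$. For $\alpha\ne1$, the Ledoit–Péché function is $\varphi(\lambda)=1/(\lambda|m(\lambda+\mathrm i0)|^2)$ for $\lambda>0$. If $\alpha<1$, the value $\varphi(0)$ is fixed by $\int\varphi\,dF=\int\sigma\,d\pi$. Put
$$R_*(\alpha)=\int\sigma^2\,d\pi-\int\varphi^2\,dF .$$
The next lemma, which is essentially known, identifies $R_*$ as the risk of optimal nonlinear shrinkage. It is proved in Appendix A.

**Lemma 2.3.** *Let $\alpha\neq1$ and let $\psi$ be a polynomial or a bounded continuous function. Under Assumption 2.1, $\langle\Sigma\psi(S)\rangle\to\int\psi\varphi\,dF$ in $L^1$, and hence*
$$\mathbb E|\psi(S)-\Sigma|^2\to R_*(\alpha)+\int(\psi-\varphi)^2dF .$$
*If $\mu=\gamma$, then $R_p(\alpha)\to R_*(\alpha)$. The function $R_*$ is continuous away from $1$.*

The laws $\mu_p$ for different $p$ need not be related. We therefore pass to a subsequence along which $\delta_p\to\delta$ and $K_p\to K$ pointwise, and define
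$$\alpha_c=\sup\{\alpha\ge0:K(\alpha)=0\}.$$

**Theorem 2.4 (Sharp threshold for optimality).** *Suppose that Assumption 2.1 holds, and let $\alpha\ne1$.*

*(i) If $\alpha<\alpha_c$, then $R_p(\alpha)\to R_*(\alpha)$.*

*(ii) If $\alpha>\alpha_c$ and $\pi$ is not a point mass, then $\limsup R_p(\alpha)<R_*(\alpha)$.*

*(iii) There is a universal constant $c_0>0$ such that $\alpha_c\ge\alpha_0(L):=c_0L^{-7}(L-1)^{-2}$.*

*(iv) If $\delta=0$, then $\alpha_c=\infty$. If $\delta>0$, then $\alpha_c\le C\delta^{-1}\log(2+\delta^{-1})$, where $C$ depends only on $\kappa$ and $L$.*

In particular, for $\alpha<\alpha_0(L)$ and $\alpha\ne1$, nonlinear shrinkage is optimal along the full sequence, for every admissible spectrum and law.

**Remark 2.5 (Scope).** The estimator that wins in (ii) is the posterior mean. We do not claim that it can be computed efficiently, and the low-degree bounds of [1] suggest that it cannot. Bounded outliers are allowed in Assumption 2.1, but the normalized loss does not see finitely many of them. Heavy tails are not covered.

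## 3. Applications

**3.1. Gram matrices.** For $\Sigma=1$, the quantity $p^2K_p$ is the relative entropy between Gram matrices. Part (iii) therefore gives the following.

**Corollary 3.1.** *If $\mu$ satisfies Assumption 2.1(ii) and $\alpha<\alpha_0(L)$, then $\mathrm{KL}(X^*X\,\|\,G^*G)=o(p^2)$.*

Bubeck and Ganguly [3] proved convergence of Gram matrices in total variation, for independent log-concave entries and $p\gg n^3$ up to logarithms. Corollary 3.1 has a weaker conclusion, but it holds for $p\asymp n$ and without independence.

**3.2. Nearly Gaussian data.** If $L=1+O(\varepsilon)$, then $\alpha_c\ge c\varepsilon^{-2}$. Independent standardized coordinates with density proportional to $e^{-x^2/2-\varepsilon\cos x}$ have $\delta\asymp\varepsilon^2$, so that $\alpha_c\le C\varepsilon^{-2}\log(1/\varepsilon)$. The bound (iii) is thus sharp up to a logarithm as $L\to1$.

**3.3. Symmetric laws.** Suppose that $\mu$ is invariant under a subgroup of $\mathrm O(p)$ that acts irreducibly. Examples are laws invariant under cyclic shifts and coordinate sign changes, and laws on rectangular matrices whose density depends only on the singular values. Define
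$$d_p(r)=p^{-1}\mathrm{KL}\big(\sqrt r\,\mathbf x+\sqrt{1-r}\,\mathbf g\,\big\|\,\gamma\big),\qquad \mathbf x\sim\mu,$$
$$c_p(q)=\sup_{0\le r<1}\Big\{-\tfrac12\log(1-qr)-d_p(r)\Big\},\qquad \mathcal I_p(\alpha,q)=p^{-2}I\big(AG;\sqrt q\,G+\sqrt{1-q}\,G'\big).$$

**Proposition 3.2.** *Under Assumption 2.1 and this symmetry,*
$$K_p(\alpha)=\max_{0\le q\le1-1/L}\big\{\mathcal I_p(\alpha,q)-\alpha\,c_p(q)\big\}+o(1).$$

The proof is in Appendix B. The term $\mathcal I_p$ involves only Gaussian data and the spectrum of $\Sigma$. Hence $\alpha_c$ depends on $\mu$ only through the scalar function $d_p$.

## 4. Proof of Theorem 2.4

**4.1. Tools and notations.** We use four standard facts.

**(F1)** [9, 24]. Let $\mathsf C$ be the covariance of a vector $\mathbf x$ given $J^{1/2}\mathbf x+\mathbf g$, and let $\mathcal E=\mathbb E\,\mathsf C$. When $J$ moves in the direction $H$, the mutual information has derivative $\frac12\operatorname{Tr}\mathcal EH$, and $\mathcal E$ has derivative $-\mathbb E\,\mathsf CH\mathsf C$. This also holds conditionally on other observations.

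**(F2)** [6, 22]. A density $e^{-W}$ with $0<a\preceq\nabla^2W\preceq b$ has covariance between $b^{-1}$ and $a^{-1}$. It is an $a^{-1/2}$-Lipschitz image of $\gamma$. It satisfies the Poincaré inequality with constant $a^{-1}$ and Talagrand's inequality $\mathsf W_2^2\le2a^{-1}\mathrm{KL}$, where $\mathsf W_2$ is the quadratic Wasserstein distance.

**(F3)** [18]. Haar measure on each component of $\mathrm O(p)$ satisfies a logarithmic Sobolev inequality with constant $C/p$, with $C$ universal.

**(F4)** [22]. If two laws have Fisher information at most $\mathcal J$, their entropies differ by at most $\sqrt{\mathcal J}\,\mathsf W_2$. Adding Gaussian noise of variance $\varepsilon$ raises the entropy by at most $\varepsilon\mathcal J/2$.

The log-density of $Y^\gamma$ depends only on the singular values, and its gradient at $Y$ has norm at most $\kappa\|Y\|_2$. The normalized singular values of $Y$ and $Y^\gamma$ have the same limit law, with convergence of moments (Appendix A). Hence
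$$K_p(\alpha)=p^{-2}\big[h(Y^\gamma)-h(Y)\big]+o(1). \tag{4.1}$$

**Definition 4.1 (Experiments).** Fix $\eta\in(0,1)$.

- A *column of type $\mu$* is $\mathbf y=A\mathbf x+\sqrt\eta\,\mathbf g$ with $\mathbf x\sim\mu$.
- For a deterministic matrix $0\preceq Q\preceq1$, a *column of type $Q$* is the pair $(\mathbf y,\mathbf w)$, where now $\mathbf x=Q^{1/2}\mathbf w+(1-Q)^{1/2}\mathbf g'$ and $\mathbf w\sim\gamma$.
- A *block* is $\sqrt p\,AH^{1/2}+G$ or $\sqrt{pt}\,\Sigma+G$, with $H\succeq0$ and $t\ge0$ deterministic and bounded. We write $Z_s=(\sqrt{ps}\,A+G,\ \sqrt{ps}\,\Sigma+G')$.

An *experiment* $\mathcal D=\mathcal D(s)$ consists of $O(p)$ columns, boundedly many blocks, and one distinguished pair $Z_s$, all independent given $A$.

The Fisher information of $Y$ is $O(p^2)$, and $I(A;Z_s)\le Csp^2$. So adding the noise and conditioning on $Z_s$ changes the normalized entropies in (4.1) by $O(\eta+s)$, with a constant independent of $\eta$.

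The *state* of $\mathcal D$ is $P=(M,\bar\Sigma)=\mathbb E[(A,\Sigma)\mid\mathcal D]$. It lies in the convex set $\{MM^*\preceq\bar\Sigma\preceq\kappa\}$. Put $\mathrm{mse}(\mathcal D)=\mathbb E|(A,\Sigma)-P|^2$. By (F1), the functions $\phi_p(s)=p^{-2}I(A;Z_s\mid\mathcal D(0))$ are concave and uniformly Lipschitz, with derivative $\frac12\mathrm{mse}(\mathcal D(s))$. A sequence of experiments is *regular* at $s>0$ if $\phi_p$ converges to a function that is differentiable at $s$. In that case
$$\lim_{\Delta\downarrow0}\limsup_p\big[\mathrm{mse}(\mathcal D(s-\Delta))-\mathrm{mse}(\mathcal D(s+\Delta))\big]=0. \tag{4.2}$$
Changing one column changes $\phi_p$ by $O(1/p)$ and preserves regularity.

**Remark 4.2 (Averaging over $s$).** Suppose that a bounded error term vanishes along all regular sequences.

(a) For any sequence of experiments, the integral of the error over $s\in[0,s_*]$ vanishes. Indeed, every subsequence has a further subsequence that is regular at almost every $s$.

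(b) The same is true if, for each $s$, the experiment is selected from a family by minimizing $\phi_p(s)$ plus a term independent of $s$. The minimum is concave and uniformly Lipschitz in $s$, so up to an additive constant it converges along subsequences. Where the limit is differentiable, any concave function touching it from above is differentiable too. At such $s$, every sequence of minimizers has a regular subsequence.

When we change $O(p)$ columns one at a time, we apply this remark to the worst step, so the errors are uniform over the steps.

**Lemma 4.3 (Pinning).** *If $\mathcal D$ is regular and $I(A;U\mid\mathcal D)=o(p^2)$, then $\mathbb E\,|\mathbb E[(A,\Sigma)\mid\mathcal D,U]-P|^2\to0$.*

*Proof.* For a fresh pair $Z_\Delta$ we have $I(A;Z_\Delta\mid\mathcal D)\le I(A;U\mid\mathcal D)+I(A;Z_\Delta\mid\mathcal D,U)$. By (F1), for arbitrary $\mathcal D$ and $U$,
$$\mathrm{mse}(\mathcal D,U)\ge\mathrm{mse}(\mathcal D,Z_\Delta)-\frac{2I(A;U\mid\mathcal D)}{\Delta p^2}. \tag{4.3}$$
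Now use (4.2) and the Pythagorean identity for conditional expectations. ∎

Let $\omega$ collect $\sqrt p\,O_1$, $\sqrt p\,O_2$, the sources of law $\mu$, and all the standard Gaussian variables. A sequence of random matrices $H(\omega)$ of bounded operator norm is *stable* if, for each $\varepsilon>0$, there are maps $\tilde H$ with
$$|\tilde H(\omega)-\tilde H(\omega')|\le C_\varepsilon\|\omega-\omega'\|/p,\qquad\limsup\mathbb E|H-\tilde H|^2\le\varepsilon .$$
Stability is preserved by maps that are Lipschitz for $|\cdot|$.

**Lemma 4.4.** *The state of a regular sequence of experiments is stable.*

*Proof.* See Appendix C.1. ∎

**4.2. The main estimates.** For $J\succeq0$, let $\mathsf C$ and $\mathcal E=\mathcal E(J)$ be as in (F1) with $\mathbf x\sim\mu$. Define
$$\Lambda(J)=\mathcal E^{-1}-J-1,\qquad Q(J)=\Lambda(1+\Lambda)^{-1}.$$
By (F2), $(J+L)^{-1}\preceq\mathsf C\preceq(J+L^{-1})^{-1}$. Linear regression gives $\mathcal E\preceq(J+1)^{-1}$. Thus $0\preceq\Lambda\preceq L-1$. By (F1),
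$$d\Lambda[H]=\mathcal T_J(\mathcal EH\mathcal E),\qquad \mathcal T_J(H)=\mathbb E\,THT,\qquad T=\mathcal E^{-1}(\mathsf C-\mathcal E)\mathcal E^{-1}, \tag{4.4}$$
where the expectation is taken at fixed $J$. With $B=\mathcal E^{-1}-\mathsf C^{-1}$ we have $T=B+B\mathsf CB$ and $\|B\|\le L-L^{-1}$, so $\|T\|\le L^3-L$. The map $\mathcal T_J$ is self-adjoint and preserves positivity. In particular, $\Lambda$ is nondecreasing in $J$.

To a state $P$ we attach
$$\Gamma=\bar\Sigma-MM^*,\qquad J=M^*(\Gamma+\eta)^{-1}M,\qquad N=J(1+J)^{-1}=M^*(\bar\Sigma+\eta)^{-1}M,$$
and the entropies
$$h_\mu(P)=\frac1p\,h\big(M\mathbf x+(\Gamma+\eta)^{1/2}\mathbf g\big),\qquad h_Q(P)=\frac1{2p}\log\det\big(2\pi e(\bar\Sigma+\eta-MQM^*)\big).$$
Each equals $\frac1{2p}\log\det(2\pi e(\Gamma+\eta))$ plus $p^{-1}I(\mathbf x;J^{1/2}\mathbf x+\mathbf g)$, where $\mathbf x$ has law $\mu$ or $\mathcal N(0,1-Q)$. For $Q=Q(J)$ these two laws have the same $\mathcal E$. By (F1), the differentials in $P$ therefore agree:
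$$dh_\mu(P)=dh_Q(P)\quad\text{at }Q=Q(J). \tag{4.5}$$

The difference $h_0-h_\mu$ depends only on $J$; call it $D(J)$. Likewise $h_0-h_Q=-\frac1{2p}\log\det(1-QN)$. Integrate the identity of differentials along $J_u=uN(1-uN)^{-1}$, using $Q\preceq1-1/L$ and $Q\preceq\Lambda$. This gives
$$D(J)\le\frac L2\int_0^1\langle\Lambda(J_u)N\rangle\,du\le\frac L2\langle\Lambda(J)\rangle. \tag{4.6}$$

**Proposition 4.5.** *Let $\mathcal D$ be regular. A new column of type $\mu$ satisfies $p^{-1}h(\mathbf y\mid\mathcal D)=\mathbb Eh_\mu(P)+o(1)$. A new column of type $Q$ satisfies $p^{-1}h(\mathbf y\mid\mathbf w,\mathcal D)=\mathbb Eh_Q(P)+o(1)$.*

**Proposition 4.6.** *If $J\succeq0$ and $H=H^*$ are stable, then*
$$\mathbb E|\Lambda(J)-\mathbb E\Lambda(J)|^2\to0,\qquad|\mathbb E\,\mathcal T_J(H)-\mathbb E\,\mathcal T_J(\mathbb EH)|\to0 .$$

**4.3. Proof of Proposition 4.5.** Here $\mathbf x$ has law $\mu$ or $\gamma$. It suffices to prove
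$$h(\mathbf y\mid\mathbf x,\mathcal D)\ge\tfrac12\mathbb E\log\det\big(2\pi e(\Gamma+\eta)\big)-o(p). \tag{4.7}$$
Indeed, since $\mathbf x$ is isotropic, (4.7) says that the law of $\mathbf y$ given $(\mathbf x,\mathcal D)$ has mean relative entropy $o(p)$ with respect to $\mathcal N(M\mathbf x,\Gamma+\eta)$. Talagrand's inequality couples these two laws with mean squared distance $o(p)$. After averaging over $\mathbf x$ (given $\mathbf w$, if present), both have Fisher information at most $p/\eta$. The proposition then follows from (F4).

*Step 1: probes.* By (F2), write $\mathbf x=f(\mathbf b(1))$, with $f$ Lipschitz and $\mathbf b$ a Brownian motion. Then $\mathbf x=\int_0^1\Phi\,d\mathbf b$, where $\Phi(u)=\mathbb E[\nabla f(\mathbf b(1))\mid\mathbf b(u)]$ is a bounded matrix martingale. Fix an integer $r$, put $\mathbf b_k=\mathbf b(k/r)$ and $\mathbf d_k=\mathbf b_{k+1}-\mathbf b_k$, and set
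$$\Phi_k=\Phi(k/r),\quad \mathbf m_k=\mathbb E[\mathbf x\mid\mathbf b_k],\quad\Psi_k=\operatorname{Cov}(\mathbf x\mid\mathbf b_k),\quad\Upsilon_k=\mathbb E\,\Phi_k\Phi_k^*,\quad\Theta_k=\mathbb E\Psi_k .$$
Thus $\Theta_0=1$ and $\Theta_k=\int_{k/r}^1\mathbb E\,\Phi\Phi^*du$, and the integrand is bounded and nondecreasing.

For $k<r$, both $\Phi_k$ and $\Psi_k$ are $C_r$-Lipschitz functions of $\mathbf b_k$ in the norm $\|\cdot\|_2$. This follows from the formula $\Phi_k=(1-k/r)^{-1}\operatorname{Cov}(\mathbf x,\mathbf b_r\mid\mathbf b_k)$ and the inequality $\|\operatorname{Cov}(\mathbf u,\mathbf v)\|_2^2\le\mathbb E\|\mathbf u\|^2\,\|\operatorname{Cov}\mathbf v\|$.

A *run* consists of $\mathbf b_1,\dots,\mathbf b_r$ and the probes
$$U_k=\big(A\Phi_k\mathbf d_k+p^{-1/2}\mathbf g_k,\ A\mathbf m_{k+1}+p^{-1/2}\mathbf g_k'\big),\qquad0\le k<r.$$
A run carries information $O(p\log p)$ about $A$. Take $\ell_*=\lceil\sqrt p\,\rceil$ runs, independent given $A$.

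Put $B=A-M$, and let $\mathcal S_\ell(H)$ be the expectation of $BHB^*$ given $\mathcal D$ and the first $\ell$ runs. Martingale increments are orthogonal, so for some $\ell<\ell_*$,
$$\mathbb E|\mathcal S_{\ell+1}(H)-\mathcal S_\ell(H)|^2\to0\quad\text{for all }H\in\{\Upsilon_k,\Theta_k\}_k. \tag{4.8}$$
Write $\mathcal S=\mathcal S_\ell$. By Lemma 4.3, $\mathbb E|\mathcal S(1)-\Gamma|^2\to0$.

From now on, run $\ell+1$ is the one that generates $\mathbf x$. Let $\mathcal H_k$ be generated by $\mathcal D$, the first $\ell$ runs, $\mathbf b_1,\dots,\mathbf b_k$, and $U_0,\dots,U_{k-1}$. Let $\mathcal F_k$ contain in addition all the $\mathbf b_j$.

*Step 2: the probes do not change second moments.* We claim that, in mean square for $|\cdot|$,
$$\begin{gathered}\mathbb E[B\mid\mathcal H_{k+1}]\to0,\qquad\mathbb E[B\Phi_k\Phi_k^*B^*\mid\mathcal H_{k+1}]-\mathcal S(\Upsilon_k)\to0,\\ \mathbb E[B\Psi_{k+1}B^*\mid\mathcal H_{k+1}]-\mathcal S(\Theta_{k+1})\to0.\end{gathered} \tag{4.9}$$
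The first limit is Lemma 4.3. By (4.8), it remains to show that $\mathbb E[BHB^*\mid\mathcal H_{k+1}]\to0$ when $H$ is the centered version of $\Phi_k\Phi_k^*$ or of $\Psi_{k+1}$.

Let $H^j$ be the copy of $H$ in run $j$. The Gaussian Poincaré inequality gives $\mathbb E(\operatorname{Tr}H^iH^j)^2\le C_rp$ for $i\ne j$. Hence the Gram matrix $(\operatorname{Tr}H^iH^j)_{i,j\le\ell_*}$ has operator norm $O(p)$ in probability.

Let $\mathcal G$ be generated by $\mathcal D$, all the runs, and $\sqrt{pu}\,A+G$. By (F1), the quantity $\mathbb E\|A-\mathbb E[A\mid\mathcal G]\|_2^2\le\kappa p$ has $u$-derivative $-p\,\mathbb E\|\operatorname{Cov}(A\mid\mathcal G)\|_2^2$, where $A$ is viewed as a vector. Choose $u\le p^{-1/4}$ with $\mathbb E\|\operatorname{Cov}(A\mid\mathcal G)\|_2^2\le\kappa p^{1/4}$. By Lemma 4.3, $\bar B=\mathbb E[B\mid\mathcal G]\to0$. Now
$$\mathbb E[BH^jB^*\mid\mathcal G]=\bar BH^j\bar B^*+\mathcal C(H^j),$$
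where the linear map $\mathcal C$ has Hilbert–Schmidt norm $\|\operatorname{Cov}(A\mid\mathcal G)\|_2$. The sum $\sum_j\|\mathcal C(H^j)\|_2^2$ is at most the square of that norm times the norm of the Gram matrix. Therefore $\ell_*^{-1}\sum_j|\mathcal C(H^j)|^2=O(p^{-1/4})$ in probability. The terms are bounded and identically distributed, so each tends to zero in mean. Jensen's inequality gives (4.9).

*Step 3: the information in one probe.* Since conditioning reduces entropy, data processing and the chain rule give
$$h(\mathbf y\mid\mathbf x,\mathcal D)-h(\sqrt\eta\,\mathbf g)\ge I(A;\mathbf y\mid\mathcal F_0)\ge\sum_{k<r}I(U_k;\mathbf y\mid\mathcal F_k). \tag{4.10}$$
Fix $k$. Draw $A'$ from the law of $A$ given $\mathcal H_{k+1}$, using fresh randomness, and put $B'=A'-M$. The $k$th term of (4.10) is at least $I(A';\mathbf y\mid\mathcal F_k)$.

Subtract from $\mathbf y$ the vector $M(\mathbf x-\mathbf m_k)$ and, if $k\ge1$, the second component of $U_{k-1}$. The result $\hat{\mathbf y}$ equals $B(\mathbf x-\mathbf m_k)+\sqrt\eta\,\mathbf g$, up to an error of mean square at most $1$. Put
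$$\Omega=(\mathcal S(\Theta_k)+\eta)^{-1},\qquad\mathbf v=\Phi_k^*B'^*\Omega\hat{\mathbf y},\qquad\hat{\mathbf d}=\mathbf d_k-\frac{\mathbf b_r-\mathbf b_k}{r-k}.$$

Consider the reference law under which $A'$ and $\mathbf y$ are independent given $\mathcal F_k$. Under this law, $A'$ is drawn given $\mathcal H_k$, so $\mathbf v$ depends on the Brownian path only through $\mathbf b_1,\dots,\mathbf b_k,\mathbf b_r$. The bridge increment $\hat{\mathbf d}$ is then a centered Gaussian vector, independent of $\mathbf v$, with covariance at most $1/r$. Hence $\exp(\hat{\mathbf d}^*\mathbf v-\|\mathbf v\|^2/2r)$ has reference mean at most $1$. The Donsker–Varadhan inequality yields
$$I(A';\mathbf y\mid\mathcal F_k)\ge\mathbb E\,\mathbf d_k^*\mathbf v-\frac{\mathbb E(\mathbf b_r-\mathbf b_k)^*\mathbf v}{r-k}-\frac{\mathbb E\|\mathbf v\|^2}{2r}, \tag{4.11}$$
with expectations under the true law.

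We evaluate the three terms, with $O(\cdot)$ constants independent of $r$. Both $A\Phi_k\mathbf d_k$ and $A'\Phi_k\mathbf d_k$ are at mean squared distance $1$ from the first component of $U_k$. So $B'$ may be replaced by $B$ in the first term. Since $\mathbb E\,\Phi_k\mathbf d_k(\mathbf x-\mathbf m_k)^*=\Upsilon_k/r$,
$$\mathbb E\,\mathbf d_k^*\mathbf v=r^{-1}\mathbb E\operatorname{Tr}\Omega\,\mathcal S(\Upsilon_k)+o(p).$$

In the other two expectations, replace $\mathbf b_r-\mathbf b_k$ and $\mathbf x-\mathbf m_k$ by $\mathbf b_r-\mathbf b_{k+1}$ and $\mathbf x-\mathbf m_{k+1}$. By Cauchy–Schwarz, this costs $O(pr^{-1/2})+o(p)$. Given $\mathcal H_{k+1}$, the matrices $B$ and $B'$, the noise $\mathbf g$, and the future Brownian increments are independent, and $B,B'$ have the same law. Thus (4.9) gives
$$\mathbb E(\mathbf b_r-\mathbf b_k)^*\mathbf v=O(pr^{-1/2})+o(p),$$
$$\mathbb E\|\mathbf v\|^2=\mathbb E\operatorname{Tr}\big[\mathcal S(\Upsilon_k)\,\Omega\,(\mathcal S(\Theta_{k+1})+\eta)\,\Omega\big]+O(pr^{-1/2})+o(p).$$
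The last trace equals $\operatorname{Tr}\Omega\,\mathcal S(\Upsilon_k)+O(p/r)$.

*Step 4: summation.* The right side of (4.10) is therefore at least
$$\frac1{2r}\sum_{k<r}\mathbb E\operatorname{Tr}\big[(\mathcal S(\Theta_k)+\eta)^{-1}\mathcal S(\Upsilon_k)\big]-O(pr^{-1/2}\log r)-o(p).$$
The sum is a Riemann sum, equal to $\frac12\mathbb E\log\det(1+\mathcal S(1)/\eta)+O(p/r)$. Letting $p\to\infty$ and then $r\to\infty$ proves (4.7). ∎

**4.4. Proof of Proposition 4.6.** Fix first a deterministic $0\preceq J\preceq C$, and let $\kappa_3$ be the third cumulant tensor of the posterior. The Poincaré inequality for the posterior bounds the variance of the centered quadratic form with matrix $B$ by $C\|B\|_2^2$. Hence
$$|\kappa_3(B,\mathbf e)|\le C\|B\|_2\|\mathbf e\|. \tag{4.12}$$
The gradient of $\operatorname{Tr}B\mathsf C$ in the natural parameter $J\mathbf x+J^{1/2}\mathbf g$ is $\kappa_3(B,\cdot)$. The Poincaré inequality for $(\mathbf x,\mathbf g)$ then gives $\operatorname{Var}\operatorname{Tr}B\mathsf C\le C\|B\|_2^2$. With $\mathsf C'$ an independent copy of $\mathsf C$, (4.4) shows that
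$$\|d\Lambda\|_{\mathrm{HS}}^2\le C\big\|\mathbb E(\mathsf C-\mathcal E)^{\otimes2}\big\|_2^2=C\,\mathbb E\big[\operatorname{Tr}(\mathsf C-\mathcal E)(\mathsf C'-\mathcal E)\big]^2\le Cp. \tag{4.13}$$

Now let $J$ be stable. Let $\tilde J$ be a Lipschitz approximation, projected onto $\{0\preceq J\preceq C\}$. As a map into $(\mathbb R^{p\times p},\|\cdot\|_2)$, it has Lipschitz constant $C_\varepsilon p^{-1/2}$. Given $\det O_1$ and $\det O_2$, the law of $\omega$ satisfies a Poincaré inequality with constant $C$. Summing over matrix entries and using (4.13), we bound the total conditional variance of $\Lambda(\tilde J)$ by $CC_\varepsilon^2=o(p)$.

Changing a determinant by flipping one column moves $\omega$ by $2\sqrt p$, so the conditional means agree up to $o(1)$ in $|\cdot|$. By (4.4), $\Lambda$ is Lipschitz for $|\cdot|$. Letting $\varepsilon\to0$ proves the first claim.

For the second claim, let $B\succeq0$ be deterministic and bounded. The matrix $B_1=\mathcal E^{-1}B\mathcal E^{-1}$ is stable. Along $J+tB_1$, the posterior covariance obeys the stochastic localization equation [7]
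$$d\mathsf C_t=\kappa_3(\cdot\,,B_1^{1/2}d\mathbf b_t)-\mathsf C_tB_1\mathsf C_t\,dt .$$
So (4.12) gives $\mathbb E|\mathsf C_t-\mathsf C_0|^2\le Ct$ for $t\le1$. By (4.4),
$$\big|\mathcal T_J(B)-t^{-1}[\Lambda(J+tB_1)-\Lambda(J)]\big|\le C\sqrt t .$$
The first claim now shows that $\mathbb E|\mathcal T_J(B)-\mathbb E\mathcal T_J(B)|^2\to0$. By linearity this holds for every bounded deterministic symmetric $B$. Self-adjointness gives
$$\langle B\,\mathbb E\mathcal T_J(H-\mathbb EH)\rangle=\mathbb E\langle\mathcal T_J(B)(H-\mathbb EH)\rangle\to0 .$$
Take $B=\mathbb E\mathcal T_J(H-\mathbb EH)$. ∎

**4.5. Two consequences.** For a smooth path $J_u$ with $J_u$ and $\dot J_u$ stable, (4.4) and Proposition 4.6 give
$$\frac d{du}\mathbb E\Lambda(J_u)=\mathbb E\,\mathcal T_{J_u}\big(\mathbb E[\mathcal E\dot J_u\mathcal E]\big)+o(1),\qquad\mathcal E=\mathcal E(J_u). \tag{4.14}$$
Matrix errors are measured in $|\cdot|$. They are bounded, so they may be integrated in $u$.

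**Lemma 4.7.** *For a stable state, $\mathbb ED(J)\le\theta\,|\mathbb EN|^2+o(1)$, where $\theta=L^7(L-1)^2$.*

*Proof.* Along the path in (4.6), with $Q=Q(J_u)$,
$$0\preceq\mathcal E\dot J_u\mathcal E=(1-Q)N^{1/2}(1-uN^{1/2}QN^{1/2})^{-2}N^{1/2}(1-Q)\preceq L^2(1-Q)N(1-Q).$$
Since $Q$ is asymptotically deterministic, $|\mathbb E\,\mathcal E\dot J_u\mathcal E|\le L^2|\mathbb EN|+o(1)$. As $\Lambda(0)=0$, (4.14) gives
$$|\mathbb E\Lambda(J_u)|\le uL^2(L^3-L)^2|\mathbb EN|+o(1).$$
Take expectations in (4.6), replacing $\Lambda(J_u)$ by its mean. ∎

**Lemma 4.8.** *Let $\mathcal D\subset\mathcal D'$ be regular, with states $P$ and $P'$. Let $Q_\circ=\Lambda_\circ(1+\Lambda_\circ)^{-1}$, where either $\Lambda_\circ=0$, or $\Lambda_\circ=\mathbb E\Lambda(J_\circ)$ for a regular experiment $\mathcal D_\circ\subset\mathcal D$. Then*
$$\mathbb E[h_\mu(P)-h_\mu(P')]\ge\mathbb E[h_{Q_\circ}(P)-h_{Q_\circ}(P')]-o(1).$$

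*Proof.* Consider the Gaussian model $\mathbf y=M\mathbf x+(\Gamma+\eta)^{1/2}\mathbf g$ with a source of type $Q=\Lambda(1+\Lambda)^{-1}$. The covariance of $(\mathbf x,\mathbf y,\mathbf w)$ is affine in the state, and Schur complements are concave. This has two consequences.

(a) For fixed $\Lambda$, the matrix $(J+1+\Lambda)^{-1}=\operatorname{Cov}(\mathbf x\mid\mathbf y,\mathbf w)$ is concave in the state.

(b) For fixed $Q\succeq Q_\circ$, the function $h_{Q_\circ}-h_Q$ is convex in the state. To see this, split $Q^{1/2}\mathbf w$ into independent parts $Q_\circ^{1/2}\mathbf w_\circ+(Q-Q_\circ)^{1/2}\mathbf w_1$. The function is then $-\frac1{2p}\log\det\operatorname{Cov}(\mathbf w_1\mid\mathbf y,\mathbf w_\circ)$.

Let $P_u=P+u(P'-P)$. We claim that $\mathbb E\Lambda(J(P_u))$ equals $\Lambda_\circ$ plus a bounded nonnegative matrix plus $o(1)$. This is clear if $\Lambda_\circ=0$. Otherwise follow the segment from $P_\circ$ to $P_u$, whose direction has mean zero given $\mathcal D_\circ$.

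For deterministic $\Lambda$, the derivative of $\mathbb E(J+1+\Lambda)^{-1}$ vanishes at the start of this segment. By (a), it is nonpositive afterwards. By Proposition 4.6, the matrix $\mathbb E[\mathcal E\dot J\mathcal E]$ is, up to $o(1)$, minus such a derivative. The claim follows from (4.14), because $\mathcal T$ preserves positivity.

Thus $Q(J(P_u))$ is asymptotic to a deterministic matrix $Q_u\succeq Q_\circ$. By (4.5), the difference between the two expectations in the lemma is
$$\int_0^1\mathbb E\;d(h_{Q_\circ}-h_{Q_u})(P_u)[P'-P]\,du+o(1).$$
By (b), the integrand is at least the same expression with the differential taken at $P$. That expression is zero, since $\mathbb E[P'-P\mid\mathcal D]=0$. ∎

**4.6. Proof of (iii) and (iv).** For (iii), data processing allows us to take $\Sigma=1$, so that $A$ is Haar. Fix $\eta>0$. Consider the experiment with $k$ columns of type $\mu$, the block $\sqrt p\,AH^{1/2}+G$, and $Z_s$. Let $p^2\mathcal K_k(H,s)$ be its relative entropy with respect to independent centered Gaussian entries, of variance $1+\eta$ in the columns and $1$ elsewhere.

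By (F1), $\mathcal K_k(H,s)=\mathcal K_k(H,0)+s/2-\phi_p(s)$, and the derivative in $H$ in the direction $B$ is $\frac12\langle B\,\mathbb EM^*M\rangle$. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ and (F3) give, with $C_0$ universal,
$$\mathcal K_0(H,s)\le p^{-2}\log\mathbb E\,e^{p\operatorname{Tr}(H+s)A}\le C_0|H+s|^2 .$$
Put $a_k=2C_0(1+k/n)$ and
$$g_k(s)=\max_{H\succeq0}\{\mathcal K_k(H,s)-a_k|H|^2\}.$$
Then $g_0(s)\le2C_0s^2$.

Let $H$ attain $g_{k+1}(s)$. The first-order conditions are $\mathbb EM^*M\preceq4a_{k+1}H$ and $(\mathbb EM^*M-4a_{k+1}H)H=0$. The second shows that $\|H\|\le C$. Removing a column decreases $\mathbb EM^*M$, and $N\preceq M^*M$. So the experiment with $k$ columns and this $H$ has $|\mathbb EN|\le16C_0|H|$.

By the chain rule, Proposition 4.5 and Lemma 4.7,
$$\mathcal K_{k+1}(H,s)-\mathcal K_k(H,s)=p^{-1}\big[\mathbb ED(J)+o(1)\big]\le p^{-1}\big[256\,\theta C_0^2|H|^2+o(1)\big].$$
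The errors vanish after averaging over $s\in[0,s_*]$, by Remark 4.2(b).

If $\alpha\le(128\,\theta C_0)^{-1}$, the main term on the right is at most $(a_{k+1}-a_k)|H|^2$. Hence $g_{k+1}\le g_k+o(1/p)$ on average. Summing over $k$ gives $\mathcal K_n(0,0)\le2C_0s_*^2+o(1)$. Since $K_p(\alpha)\le\mathcal K_n(0,0)+O(\eta)$, letting $s_*$ and $\eta$ tend to zero gives $K(\alpha)=0$. This proves (iii).

For (iv), the case $\delta=0$ follows from $K\le\alpha\delta$. In general, (4.1) gives
$$K_p(\alpha)\ge\alpha\delta_p-p^{-2}I(A;Y)-o(1).$$
Let $A,A'$ be two possible values of the mixing matrix, and put $B=A'^{-1}A$. Since $\mathbb E\nabla V(\mathbf x)\mathbf x^*=1$,
$$\mathrm{KL}(A\mathbf x\,\|\,A'\mathbf x)\le\operatorname{Tr}(B-1)-\log|\det B|+\tfrac L2\|B-1\|_2^2\le C\|A-A'\|_2^2 .$$
In the last step we bounded $\operatorname{Tr}B$ by the sum of its singular values, which lie in $[\kappa^{-1},\kappa]$.

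The support of $A$ has a net of squared mesh $p/(1+\alpha)$ with at most $(C(1+\alpha))^{p^2/2}$ points. Comparing the law of $Y$ given $A$ with the uniform mixture over this net yields $p^{-2}I(A;Y)\le\frac12\log(1+\alpha)+C$. Thus $K(\alpha)\ge\alpha\delta-\frac12\log(1+\alpha)-C$, which proves (iv). ∎

**4.7. Proof of (i).** The next lemma, proved in Appendix C.2, trades weak side information for a few more samples.

**Lemma 4.9.** *Let $U$ be a finite collection of blocks. The optimal invariant risk with $n+n'$ samples is at most*
$$\mathbb E|\Sigma-\mathbb E[\Sigma\mid Y,U]|^2+C\sqrt{I(A;U\mid Y)/(n'p)} .$$

For a ratio $a\ne1$, put $\mathfrak h(a)=\frac12\int\log(2\pi e\varphi)\,dF$. Let $\Xi=\psi(S)$, where $\psi$ is continuous, takes values in $[\kappa^{-1},\kappa]$, and approximates $\varphi$ in $L^2(F)$. With $\bar\Sigma=\mathbb E[\Sigma\mid Y]$, strong concavity of $\log\det$ gives
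$$\langle\log\bar\Sigma\rangle\le\langle\log\Xi\rangle+\langle\Xi^{-1}\bar\Sigma\rangle-1-c|\bar\Sigma-\Xi|^2 .$$
A new sample $A\mathbf x$ has covariance $\bar\Sigma$ given $Y$, and the Gaussian maximizes entropy. Also, $\mathbb E|\bar\Sigma-\Xi|^2=\mathbb E|\Sigma-\Xi|^2-R_p(a)$. Using Lemma 2.3 and letting $\psi\to\varphi$, we get
$$p^{-1}h(A\mathbf x\mid Y)\le\mathfrak h(a)-c\,[R_*(a)-R_p(a)]+o(1). \tag{4.15}$$

For Gaussian data, Lemmas 4.9 and 2.3 show that the risk of $\mathbb E[\Sigma\mid Y^\gamma,Z_s]$ tends to $R_*(a)$ as $p\to\infty$ and then $s\to0$. By the Pythagorean identity, this conditional mean is then close to $\Xi$. Hence
$$\tfrac12\mathbb E\big\langle\log\big(2\pi e\,\mathbb E[\Sigma\mid Y^\gamma,Z_s]\big)\big\rangle\to\mathfrak h(a).$$
By Jensen's inequality, the left side is a lower bound for $\mathbb Eh_0(P)$ in the experiment with $\lfloor ap\rfloor$ columns of type $0$. Sum Proposition 4.5 over the columns, average over $s\le s_*$, and let $s_*,\eta\to0$. This gives $p^{-2}h(Y^\gamma)\ge\int_0^\alpha\mathfrak h(a)\,da-o(1)$.

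Summing (4.15) and using (4.1), we conclude that
$$\int_0^\alpha[R_*(a)-R_p(a)]\,da\le CK_p(\alpha)+o(1).$$
By Lemma 2.3, $\limsup R_p(a)\le R_*(a)$. Hence $R_p\to R_*$ in $L^1(0,\alpha)$ for every $\alpha<\alpha_c$. Since $R_p$ is monotone and $R_*$ is continuous away from $1$, the convergence is pointwise. ∎

**4.8. Proof of (ii).** Write $\pi_j=\int\sigma^jd\pi$. As $\pi$ is not a point mass, $\pi_1\pi_3>\pi_2^2$. The following lemma is proved in Appendix C.3.

**Lemma 4.10.** *Let $\beta\ne1$ and $\rho,q>0$. Consider $\lfloor\beta p\rfloor$ columns. Suppose that a fraction at least $\rho$ of them have a common type $Q$ with $\langle Q\rangle\ge q$, and that the others have type $0$. For all sufficiently small $\eta$, uniformly in $Q$, some estimator of $\Sigma$ has risk at most*
$$R_*(\beta)-c\,q^2\rho^4(\pi_1\pi_3-\pi_2^2)^2+o(1).$$
*The constant $c>0$ is locally uniform in $\beta$.*

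Work along a subsequence attaining $\limsup R_p(\alpha)$. Fix $\alpha_c<\alpha'<\beta<\alpha$ with $\beta\ne1$, and take $\eta$ and $s_*$ small.

Change $\lfloor\alpha'p\rfloor$ columns from type $\mu$ to type $0$, one at a time, conditioning on $Z_s$ and averaging over $s\le s_*$. By (4.1), the normalized entropy increases in total by more than $K(\alpha')/2$. Select the step with the largest increase. By Proposition 4.5 and Fatou's lemma, along a further subsequence there is a regular experiment $\mathcal D_\circ$ with
$$\mathbb ED(J_\circ)\ge K(\alpha')/(2\alpha')-o(1).$$
It consists of a pair $Z_{s_\circ}$ with $s_\circ\le s_*$, together with $k_1$ columns of type $\mu$ and $k_2$ columns of type $0$, where $k_1+k_2\le\alpha'p$. Let $Q_\circ$ be the matrix attached to it in Lemma 4.8. By (4.6), for large $p$,
$$\langle Q_\circ\rangle\ge q:=K(\alpha')/(2L^2\alpha').$$

Now start from $\lfloor\beta p\rfloor$ columns of type $\mu$, the pair $Z_{s_\circ}$, and an independent distinguished pair $Z_s$. Make the following changes in order, one column at a time:

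1. Change $k_2$ columns to type $0$.
2. Change all but $k_1$ of the remaining columns of type $\mu$ to type $Q_\circ$.
3. Change the last $k_1$ columns to type $0$.

Let $Z'=\sqrt{ps_*}\,\Sigma+G$. At a given step, let $\mathcal D$ be the experiment without the column being changed, and let $\mathcal D'=(\mathcal D,Z')$. Adding a column to $\mathcal D$ lowers $I(A;Z'\mid\mathcal D)$ by exactly $I(\text{column};Z'\mid\mathcal D)$.

By Proposition 4.5 and Lemma 4.8, this decrease is at least as large for type $\mu$ as for the new type, up to $o(p)$ on average over $s$. Lemma 4.8 applies in the second stage because $\mathcal D$ contains $\mathcal D_\circ$ throughout that stage. Summing over the steps, we obtain on average over $s$
$$I(A;Z'\mid\text{initial experiment})\le I(A;Z'\mid\text{final experiment})+o(p^2). \tag{4.16}$$

Divide by $s_*p^2/2$ and apply (F1). The right side is at most the optimal risk for $\Sigma$ in the final experiment, which Lemma 4.10 bounds with $\rho=(\beta-\alpha')/(2\beta)$. The left side is at least the optimal risk given $\lfloor\beta p\rfloor$ noiseless samples and $U=(Z_{s_\circ},Z_{s_*},Z')$. Since $I(A;U\mid Y)\le Cs_*p^2$, Lemma 4.9 yields
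$$\limsup R_p(\alpha)\le R_*(\beta)-c\,K(\alpha')^2(\beta-\alpha')^4(\pi_1\pi_3-\pi_2^2)^2+C\sqrt{s_*/(\alpha-\beta)} .$$
Letting $s_*\to0$ and then $\beta\uparrow\alpha$ gives
$$\limsup R_p(\alpha)\le R_*(\alpha)-c\,K(\alpha')^2(\alpha-\alpha')^4(\pi_1\pi_3-\pi_2^2)^2<R_*(\alpha).$$
This completes the proof of Theorem 2.4. ∎

## Appendices

## A. Proof of Lemma 2.3

For Gaussian data, the measure $p^{-1}\sum_i(\mathbf u_i^*\Sigma\mathbf u_i)\delta_{\lambda_i}$ converges to $\varphi\,dF$, where $(\lambda_i,\mathbf u_i)$ are the eigenpairs of $S$ [14, Theorem 4].

For general $\mu$, the matrix $XX^*/n$ obeys the Marčenko–Pastur law [23]. Its norm has bounded moments, since the columns of $X$ are uniformly sub-Gaussian. As $O_2$ is Haar, asymptotic freeness shows that the limiting mixed moments of $S$ and $\Sigma$ do not depend on $\mu$. This proves the first assertion.

Now let $\mu=\gamma$, and write matrices in an eigenbasis of $S$. The posterior law of $\Sigma$ is the uniform law on its orbit, tilted by $\exp(-\frac n2\operatorname{Tr}S\Sigma^{-1})$. By sign symmetry its mean is a diagonal matrix $\operatorname{diag}(\xi_i)$. Integrating $\Sigma_{ij}$ by parts along the rotation in the $(i,j)$ plane gives
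$$\xi_i-\xi_j=-n(\lambda_i-\lambda_j)\,\mathbb E\big[\Sigma_{ij}(\Sigma^{-1})_{ij}\mid Y\big]. \tag{A.1}$$
Hence $\sum_{\lambda_i\ne\lambda_j}|\xi_i-\xi_j|/|\lambda_i-\lambda_j|\le\kappa^2np$.

By the first assertion, we may pass to a subsequence along which the following holds almost surely: every limit point $\nu$ of $p^{-1}\sum_i\delta_{(\lambda_i,\xi_i)}$ has first marginal $F$ and conditional mean $\varphi(\lambda)$. Lower semicontinuity and Jensen's inequality give
$$\int_{\lambda'\ne\lambda}\frac{|\xi-\varphi(\lambda')|}{|\lambda-\lambda'|}\,dF(\lambda')<\infty\quad\text{for }\nu\text{-almost every }(\lambda,\xi).$$
On $(0,\infty)$, both $\varphi$ and the density of $F$ are continuous [27]. This forces $\xi=\varphi(\lambda)$ there. On the null space of $S$, all the $\xi_i$ agree by (A.1). Thus $p^{-1}\sum\xi_i^2\to\int\varphi^2dF$, and $R_p\to R_*$.

The argument applies to every sequence with $n/p\to\alpha$. A diagonal argument therefore gives the continuity of $R_*$. ∎

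## B. Proof of Proposition 3.2

We use experiments made of $Z_s$ and columns of type $\mu$ or of scalar type $q\in[0,1-1/L]$. The law of $J$ is then invariant under conjugation by the symmetry group. By irreducibility, the mean of any equivariant symmetric matrix function of $J$ is scalar. We first show that, for regular sequences,
$$\mathbb Eh_\mu(P)=\min_q\{\mathbb Eh_q(P)+c_p(q)\}+o(1). \tag{B.1}$$

Fix $q=\lambda/(1+\lambda)$. The difference $h_\mu-h_q$ is a function $f_q(J)$, and $c_p(q)$ is its supremum over scalar $J$. Put
$$B=(J+1+\lambda)^{-1},\qquad B_u=\mathbb EB+u(B-\mathbb EB),\qquad J_u=B_u^{-1}-1-\lambda\succeq0 .$$
This stable path joins a scalar $J_0$ to $J_1=J$. By Proposition 4.6, $\Lambda(J_u)$ is asymptotic to its mean, a scalar $\lambda_u$. By (4.5),
$$\frac d{du}\mathbb Ef_q(J_u)=\frac12\frac\partial{\partial v}\Big|_{v=u}\mathbb E\big\langle\log(1+(\lambda_u-\lambda)B_v)\big\rangle+o(1). \tag{B.2}$$
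The function of $v$ is concave and has zero derivative at $v=0$. Hence $\mathbb Ef_q(J)\le f_q(J_0)+o(1)\le c_p(q)+o(1)$.

Now take $\lambda=\mathbb E\Lambda(J)$. Since $\mathbb E\,B_u\dot J_uB_u=-\mathbb E\dot B_u=0$, (4.14) gives $|\dot\lambda_u|\le C|\lambda_u-\lambda|+o(1)$. Gronwall's inequality, started at $u=1$, shows that $\lambda_u=\lambda+o(1)$. By (B.2), $\mathbb Ef_q(J)=f_q(J_0)+o(1)$.

At the scalar $J=r/(1-r)$, write $\tilde q(r)=Q(J)$. Then
$$\frac{df_q}{dr}=\frac12\Big[\frac q{1-qr}-\frac{\tilde q(r)}{1-\tilde q(r)r}\Big].$$
The function $\tilde q$ is nondecreasing and equals $q+o(1)$ at $J_0$. Hence $f_q(J_0)=c_p(q)+o(1)$, which proves (B.1).

Next, consider $n-k$ columns of type $\mu$ and $k$ columns of types $q_1,\dots,q_k$. Collect their vectors $\mathbf y$ and $\mathbf w$ in matrices $Y$ and $W$, and put
$$g_k(s)=\min_{q_1,\dots,q_k}\Big\{p^{-2}\big[h(Y\mid W,Z_s)+I(A;Z_s)\big]+p^{-1}\sum_{j\le k}c_p(q_j)\Big\}.$$
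The square bracket equals $h(Y\mid W)+p^2\phi_p(s)$, so Remark 4.2(b) applies. Use Proposition 4.5 and (B.1) at a minimizer for $g_k$, and then at one for $g_{k+1}$. This gives both inequalities in $g_{k+1}=g_k+o(1/p)$, on average over $s$. Hence $g_0=g_n+o(1)$ on average.

It remains to see that the minimum defining $g_n$ is attained at a constant vector. Realize the sources as $\mathbf x_j=\mathbf b_j(1)$, with $\sqrt{q_j}\,\mathbf w_j=\mathbf b_j(q_j)$ for independent Brownian motions. The square bracket is a constant minus $\mathcal I(\mathbf q)=I(Y,Z_s;W)$. This is also the information between $(Y,Z_s)$ and the whole paths up to the times $q_j$.

Since the increments are independent, $\mathcal I$ is supermodular. It is also symmetric. Sort the $n$ cyclic shifts of $\mathbf q$ by repeatedly replacing two vectors with their coordinatewise minimum and maximum. This gives $n\mathcal I(\mathbf q)\le\sum_j\mathcal I(q_j,\dots,q_j)$, as required. Letting $s_*,\eta\to0$ and using (4.1) proves the proposition. ∎

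## C. Additional proofs of Section 4

**C.1. Proof of Lemma 4.4.** We first show that any couplings of two copies of $\omega$ with $\mathbb E\|\omega-\omega'\|^2=o(p^2)$ satisfy
$$\mathbb E|P(\omega)-P(\omega')|^2\to0. \tag{C.1}$$
View the two data sets $\mathcal D,\mathcal D'$ as vectors. The operator norms of the source matrices are $O(\sqrt p)$ in every moment, so $\mathbb E\|\mathcal D-\mathcal D'\|^2=o(p^2)$. Let a tilde denote the addition of Gaussian noise of variance $\varepsilon_p$ to all the data. If $\varepsilon_p\to0$ slowly enough, then
$$I(A;\tilde{\mathcal D}'\mid\mathcal D)\le\mathbb E\|\mathcal D-\mathcal D'\|^2/(2\varepsilon_p)=o(p^2). \tag{C.2}$$

Given $A$, the data have Fisher information $O(p^2)$. So (F4) gives $I(A;\mathcal D\mid\tilde{\mathcal D})=O(\varepsilon_pp^2)$. Apply (4.3) with base $\tilde{\mathcal D}(s-2\Delta)$ and $U=\mathcal D(s-2\Delta)$:
$$\mathrm{mse}(\mathcal D(s-2\Delta))\ge\mathrm{mse}(\tilde{\mathcal D}(s-2\Delta),Z_\Delta)-o(1)\ge\mathrm{mse}(\tilde{\mathcal D}(s))-o(1).$$
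By (4.2), the state $\tilde P'$ of $\tilde{\mathcal D}'$ is therefore asymptotic to $P(\omega')$.

Since $\mathbb E|A-A'|^2\to0$, the state $\tilde P'$ also estimates $(A,\Sigma)$ with error $\mathrm{mse}(\mathcal D)+o(1)$. By (C.2) and Lemma 4.3, this error is asymptotically optimal among functions of $(\mathcal D,\tilde{\mathcal D}')$. Thus both $\tilde P'$ and $P(\omega)$ are asymptotic to the conditional mean given that pair. This proves (C.1).

Fix $\varepsilon>0$. By (C.1) and a diagonal argument, there is $\zeta>0$ with the following property for large $p$: every coupling supported on $\{\|\omega-\omega'\|\le\zeta p\}$ gives mass at most $\varepsilon$ to the closed symmetric set
$$\mathcal B=\{\|\omega-\omega'\|\le\zeta p,\ |P(\omega)-P(\omega')|\ge\varepsilon\}.$$
The same bound then holds for every coupling. Indeed, its restriction to $\mathcal B$ can be symmetrized and completed to a coupling by adding mass on the diagonal.

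The duality theorem for marginal problems [12] says that the largest mass a coupling can give to $\mathcal B$ is the infimum of $\mathbb P(E_1)+\mathbb P(E_2)$ over covers $\mathcal B\subset\{\omega\in E_1\}\cup\{\omega'\in E_2\}$. So there is a set $E$ of probability at most $2\varepsilon$ outside which
$$|P(\omega)-P(\omega')|\le\varepsilon+C\|\omega-\omega'\|/(\zeta p).$$
On a maximal $\varepsilon\zeta p$-separated subset of $E^c$, the map $P$ is $C/(\zeta p)$-Lipschitz. Its Kirszbraun extension is within $C\varepsilon$ of $P$ on $E^c$. Projecting the extension onto the bounded convex set of states completes the proof. ∎

**C.2. Proof of Lemma 4.9.** Let $Y'=AX'$ be the $n'$ additional samples, and put $S'=Y'Y'^*/n'$. Write $\Xi(Y,U)=\mathbb E[\Sigma\mid Y,U]$. Draw $\tilde U$ from the law of $U$ given $(Y,Y')$. Then $\tilde\Xi=\Xi(Y,\tilde U)$ is a randomized estimator based on $(Y,Y')$. It satisfies
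$$\mathbb E|\tilde\Xi|^2=\mathbb E|\Xi|^2,\qquad\mathbb E\langle\tilde\Xi S'\rangle=\mathbb E\langle\Xi S'\rangle=\mathbb E\langle\Xi\Sigma\rangle .$$
Moreover,
$$I(X';A,Y,\tilde U)\le I(\tilde U;Y'\mid Y)=I(U;Y'\mid Y)\le I(U;A\mid Y)=:\iota .$$
By Talagrand's inequality, $X'$ can be coupled with a copy $X''$ that is independent of $(A,Y,\tilde U)$ and satisfies $\mathbb E\|X'-X''\|_2^2\le2L\iota$. Replacing $X'$ by $X''$ turns $\mathbb E\langle\tilde\Xi S'\rangle$ into $\mathbb E\langle\tilde\Xi\Sigma\rangle$. By Cauchy–Schwarz, this costs $O(\sqrt{\iota/(n'p)})$. Expanding $\mathbb E|\tilde\Xi-\Sigma|^2$ finishes the proof. ∎

**C.3. Proof of Lemma 4.10.** Take first $\eta=0$. Let $n'$ of the $n$ columns have type $Q$. Collect their samples in $Y_1$ and their vectors $\mathbf w$ in $W$. Let $S$ be the sample covariance of all $n$ columns, and put
$$B=n^{-2}Y_1\big(W^*W-\operatorname{Tr}(1-Q)\big)Y_1^*,\qquad B'=[S,[S,B]].$$
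Given $(\Sigma,Y)$, the matrix $\Sigma^{-1/2}A$ is Haar. Hence
$$\mathbb E[B\mid\Sigma,Y]=\langle Q\rangle\,n^{-2}Y_1Y_1^*\Sigma^{-1}Y_1Y_1^* .$$
Given $(\Sigma,S)$, the law of $Y$ is invariant under right rotations. A Haar projection $\Pi$ of rank $n'$ in $\mathbb R^n$ satisfies $\mathbb E\,\Pi H\Pi=aH+b\operatorname{Tr}H$ for symmetric $H$, with $a=(n'/n)^2+O(1/n)$. Therefore
$$\mathbb E[B'\mid\Sigma,S]=a\langle Q\rangle\,[S,[S,S\Sigma^{-1}S]].$$
By (A.1),
$$\begin{aligned}\mathbb E\big\langle\Sigma\,[S,[S,S\Sigma^{-1}S]]\big\rangle&=-\frac1{np}\mathbb E\sum_{i,j}\lambda_i\lambda_j(\lambda_i-\lambda_j)(\xi_i-\xi_j)\\&=-\frac{2p}n\mathbb E\big[\langle S^2\Sigma\rangle\langle S\rangle-\langle S^2\rangle\langle S\Sigma\rangle\big].\end{aligned}$$
The four traces converge to $\pi_3+\pi_1\pi_2/\beta$, $\pi_1$, $\pi_2+\pi_1^2/\beta$ and $\pi_2$, respectively. So the limit is $-2(\pi_1\pi_3-\pi_2^2)/\beta$.

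Finally, $\langle\psi(S)B'\rangle=0$ for every $\psi$, and $\mathbb E|B'|^2\le C$. Optimizing $t$ in the estimator $\psi(S)-tB'$ lowers the risk of $\psi(S)$ by at least $cq^2\rho^4(\pi_1\pi_3-\pi_2^2)^2-o(1)$. Take for $\psi$ a polynomial close enough to $\varphi$ in $L^2(F)$. The estimator is then a polynomial in the data, so adding the noise changes its risk by $O(\sqrt\eta)$, uniformly in $Q$. Decreasing $c$ absorbs both errors. ∎
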